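# Dirichlet concentration sets the worst-case prediction penalty of federated least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated benchmarks, including recent ones for partial differential equations (PDEs), create heterogeneous clients by Dirichlet allocation of data bins. The concentration α controls bin imbalance, but its effect on final prediction error has mostly been measured rather than derived. Here we determine this effect for federated averaging with local gradient descent on least-squares models, when clients are mixtures of bins of equal pooled mass. For every α, we find the worst-case expected ratio of limiting to optimal risk as a function of client count, bin count and local work, up to logarithmic factors and α-dependent constants. No bound on conditioning or gradient dissimilarity is assumed. The ratio grows polynomially with local work below a critical concentration, which is 1/2, 1 or 2 according to whether clients and bins are few or many. For α > 1, in the many-client limit, the worst case for the average of the local iterates is exactly $1+1/(4\alpha(\alpha-1))$.

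**Keywords:** federated learning, Dirichlet allocation, operator learning, client drift, phase transition

## 1 Introduction

Federated averaging (FedAvg) alternates local training with model averaging [1]. Its response to heterogeneous data is usually tested by dividing each class among clients in Dirichlet proportions [2]. Luo et al. [3] brought this protocol to PDE operator learning by clustering solution fields into bins. They computed the expected bin imbalance and related it to gradient disagreement, but found very different prediction penalties across tasks. A law linking concentration to prediction was left open.

FedAvg generally misses the pooled optimum [4], and on quadratic losses it minimizes an explicit surrogate [5]. M. Wang [6] recently found its exact worst-case parameter bias for a given curvature interval and gradient heterogeneity. Other analyses give small-step expansions [7], rates under second-order heterogeneity [8], and bounds in terms of average client drift at the optimum [9]. Each takes a property of the client losses as an input. They do not say how much accuracy the allocation rule itself can cost.

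We answer this question for least squares in the population-mixture model of [3], with bins of equal mass and constant-step local gradient descent. The problem is fixed first and the allocation is drawn afterwards, as in a benchmark. One formula then gives the worst-case expected penalty for all concentrations, client counts, bin counts and local steps, up to logarithmic factors and constants depending on α.

The main difficulty is that the limiting model depends on the whole allocation, so error might accumulate precisely where a client lacks data. We rule this out with two tools. The first is a truncation showing that logarithmically many clients dominate the mean surrogate loss. The second compares FedAvg limits across allocations with equal client sizes.

## 2 Results

### 2.1 The allocation and training rule define a prediction penalty

Consider $B\ge2$ bins with losses

$$F_b(\theta)=\tfrac12\|A_b\theta-y_b\|^2,\qquad \|A_b\|^2\le L.$$

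The pooled risk $F=B^{-1}\sum_bF_b$ is assumed to have a unique minimizer and minimum $F_*>0$. Independently for each bin, the shares of $K\ge2$ clients are $R_{\cdot b}\sim\mathrm{Dirichlet}(\alpha\mathbf 1_K)$. Client $k$ has weight, histogram and loss

$$p_k=\frac1B\sum_bR_{kb},\qquad q_{kb}=\frac{R_{kb}}{Bp_k},\qquad F^{(k)}=\sum_bq_{kb}F_b .$$

In each round, every client takes $E$ gradient steps of size $\eta\le1/(2L)$, and the server averages the results with weights $p_k$. We call $\tau=\eta EL$ the local work.

The server model converges to a limit $\theta_\infty$. With identical histograms, this limit minimizes $F$. We therefore define the penalty

$$\mathcal P=\sup\ \mathbb E\,F(\theta_\infty)/F_*,$$

where the expectation is over the allocation and the supremum is over problems with at most $d$ parameters.

### 2.2 One formula covers all client counts, bin counts and local steps

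Set $s=\min\{1,B/\tau\}$ and

$$\Phi=\max_{s\le t\le1}\Big(t^\alpha+\frac1K\Big)\min\{Bt^{\alpha-1},\,t^{-1},\,t^{\alpha-2}\}.\tag{1}$$

For $d\ge B$, Supplementary Theorems 1 and 2 give

$$c\,\Phi\ \le\ \mathcal P\ \le\ C\,\ell^{O(1)}\,\Phi,\qquad \ell=\log\big(dKB(2+\tau)\big).\tag{2}$$

The constants $c,C$ depend only on α, and the power of ℓ is universal. At $\alpha=1$, the lower bound is $c\Phi/\ell$.

The function Φ is nonincreasing in α and $K$, and nondecreasing in τ. It is thus a monotone law for the worst-case prediction error.

The variable $t$ is a client's share of a bin relative to an even split. Shares of this order occur with probability about $t^\alpha$. The client's loss on that bin is then, on average and up to logarithms, at most $F_*\min\{B/t,t^{-1-\alpha},t^{-2}\}$. Finite local work stops this growth at $t=s$. Aggregation leaves a systematic contribution, with weight $t^\alpha$, and a fluctuating one, with weight $1/K$.

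### 2.3 The critical concentration depends on the numbers of clients and bins

For $\tau\ge1$ and bounded $B$, equation (1) reduces to

$$\Phi\asymp1+\tau^{1-2\alpha}+\tau^{1-\alpha}/K.$$

Maximizing over $B$ instead gives

$$\max_B\Phi\asymp\begin{cases}\tau^{\frac{1-\alpha}{1+\alpha}}+\tau^{\frac1{1+\alpha}}/K,&\alpha\le1,\\[2pt] 1+\tau^{1-\alpha/2}/K,&\alpha>1.\end{cases}\tag{3}$$

This order is attained at $B\asymp\tau^{\beta/(1+\beta)}$, where $\beta=\min\{\alpha,1\}$. Table 1 lists the resulting transitions.

**Table 1.** Critical concentrations. Φ grows polynomially in τ below each value and is bounded above it.

| | Bounded bin count | Worst bin count |
|---|---|---|
| Bounded client count | 1 | 2 |
| Many clients ($K\ge\tau$) | 1/2 | 1 |

### 2.4 The many-client penalty has an exact value above α = 1

Let $\bar\theta$ be the client-weighted average of all local iterates in a round started at $\theta_\infty$. For $\alpha>1$, Supplementary Theorem 3 gives

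$$\sup_{B,\,E,\,\text{problem}}\ \lim_{K\to\infty}\frac{\mathbb EF(\bar\theta)}{F_*}=1+\frac1{4\alpha(\alpha-1)}.\tag{4}$$

The corresponding supremum for $\theta_\infty$ lies between this value and $\alpha/(\alpha-1)$. Both are infinite for $\alpha\le1$.

For $\alpha>2$, the right side of (4) also bounds $\mathbb EF(\bar\theta)/F_*$ at finite $K$, up to an added $CK^{1/\alpha-1/2}$, uniformly in $B$, $E$ and $d$. For $\alpha\le2$, no such uniform bound holds at any fixed $K$.

At $\alpha=10$, equation (4) limits the increase in root-mean-square error of $\bar\theta$ to 0.14%, however long the clients train.

## 3 Discussion

The expected imbalance computed in [3] is proportional to $(K-1)/(K\alpha+1)$ and shows no transition. The prediction penalty instead depends on rare small shares and their negative moments. At large α, imbalance is of order $1/\alpha$, whereas the excess in (4) is of order $1/\alpha^2$. This gives a mechanism for the separation between gradient disagreement and accuracy reported in [3, 9].

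Related averaging biases arise in sketched regression [10] and block Kaczmarz methods [11]. Our arguments also borrow from conducting networks. Equation (4) is the Kantorovich constant for the ratio of an arithmetic to a harmonic mean, and its proof adapts the energy bounds of homogenization theory [12]. The lower-bound example resembles a chain of heavy-tailed resistors [13].

The results concern worst-case expected squared error, which rare allocations can dominate. Particular tasks may have much smaller penalties. We do not cover nonlinear networks, local Adam, unequal bin masses or finite-sample variation within bins. Equation (2) therefore does not predict the numerical outcomes in [3]. Whether its logarithmic factors can be removed remains open.

## 4 Methods

### 4.1 Prediction model

Each $A_b$ may map into a Hilbert space, so $F_b$ can be the population squared error of a field-valued model that is linear in its trainable parameters. Examples include random-feature operators and neural operators with frozen hidden layers. Relative $L_2$ test error is then proportional to $\sqrt F$.

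### 4.2 Notation

A *table* is a positive array $x_{kb}=KR_{kb}$ with column sums $K$, and a *cell* is a pair $(k,b)$. Write $x_k$ for row $k$, and set

$$\bar x_k=Kp_k=\frac1B\sum_bx_{kb},\qquad W_{kb}=Bq_{kb}=\frac{x_{kb}}{\bar x_k},\qquad h=\eta E.$$

Unless stated otherwise, $\theta_{k,e}$ is local iterate $e$ in a round started at $\theta_\infty$. The symbol $\operatorname{av}$ averages over $e=0,\dots,E-1$, and $|u|^2=\operatorname{av}\|u_e\|^2$. Thus $\bar\theta=\sum_kp_k\operatorname{av}\theta_{k,e}$. The cell, client and bin energies are

$$f_{kb}=\operatorname{av}F_b(\theta_{k,e}),\qquad U_k=\frac1B\sum_bx_{kb}f_{kb},\qquad V_b=\frac1{KB}\sum_kx_{kb}f_{kb}.$$

In upper bounds we rescale the targets so that $F_*=1$. Constants $c,C$ depend only on α. The relation $\asymp$ hides such constants, and $\lesssim$ also hides a universal power of ℓ.

### 4.3 Standard facts

Write $x_{kb}=G_{kb}/\bar G_b$, with independent Gamma(α) variables $G_{kb}$ and column means $\bar G_b$. The means are independent of the table. Uniformly in $K$, the density of $x_{kb}$ is $\asymp t^{\alpha-1}$ on $(0,1]$. Jensen's inequality gives $\mathbb E\exp(\alpha x_{kb}/2)\le2^\alpha$.

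We use two published inequalities.

* **Matrix Chernoff bound** [14]. If independent $n\times n$ matrices satisfy $0\preceq Y_i\preceq I$ and $\sum_i\mathbb EY_i\succeq\mu I$, then $\sum_iY_i\succeq\mu I/2$ with probability at least $1-n\exp(-\mu/8)$.
* **Markov's polynomial inequality** [15]. On an interval of length $a$, a polynomial $P$ of degree at most $J$ satisfies $\max|P'|\le(2J^2/a)\max|P|$.

# Supplementary Information

## Supplementary Note 1. Surrogate loss and local drift

Stack the residuals $B^{-1/2}(A_b\theta-y_b)$ as $r(\theta)=X\theta-y$, so that $F=\frac12\|r\|^2$. Let $W_k$ multiply block $b$ by $W_{kb}$. Then $\sum_kp_kW_k=I$, and client $k$ has Hessian $H_k=X^*W_kX\preceq LI$.

One local step multiplies $z=W_k^{1/2}r(\theta)$ by

$$T_k=I-\eta W_k^{1/2}XX^*W_k^{1/2},$$

whose spectrum lies in $[1/2,1]$. We use the surrogate of [5], with its constant term fixed by

$$S_k(\theta)=\tfrac12\operatorname{av}\langle z,T_k^ez\rangle .$$

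For a positive vector $x\in\mathbb R^B$, define also

$$N_x(\theta)=\min_u\frac1B\sum_bx_b\Big(F_b(u)+\frac{\|u-\theta\|^2}{2h}\Big).$$

This is a nonnegative quadratic in θ. It is nondecreasing and homogeneous of degree one in $x$.

**Supplementary Lemma 1 (Surrogate bounds).** *For every table, FedAvg converges to the minimizer of $\sum_kp_kS_k$. Moreover, $N_{x_k}\le\bar x_kS_k\le2N_{x_k}$ and*

$$U_k\le\bar x_kS_k(\theta_\infty),\qquad \frac1K\sum_kU_k\le\sum_kp_kS_k(\theta_\infty)\le1,\qquad F(\theta_\infty)\le1+\tau.\tag{S1}$$

*If two histograms satisfy $|q_b-q'_b|\le\epsilon\min\{q_b,q_b'\}$ for all $b$, their surrogates satisfy $S'\le\exp(\epsilon)S$.*

*Proof.* The local displacement from θ is $-h\nabla S_k(\theta)$. The round map has linear part $\sum_kp_k(I-\eta H_k)^E$, which lies between $0$ and $I-\eta X^*X\prec I$. This proves convergence.

For $\lambda\in[0,1]$ and $u=E(1-\lambda)$,

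$$\frac1{1+u}\le\operatorname{av}\lambda^e\le\frac2{1+u}.\tag{S2}$$

Since $N_{x_k}=\frac12\bar x_k\langle z,(I+E(I-T_k))^{-1}z\rangle$, the comparison with $N_{x_k}$ follows. We also have $F^{(k)}/(1+\tau)\le S_k\le F^{(k)}$. Together with $T_k^{2e}\preceq T_k^e$ and minimality of $\theta_\infty$, this gives (S1).

For the last claim, put $M=\eta XX^*$ and $r_e=(I-MW)^er(\theta)$, so that $2S=\operatorname{av}\langle r_0,Wr_e\rangle$. Differentiate along the segment between the two histograms. The identity $\sum_{i<n}W(I-MW)^iM=I-(I-WM)^n$ gives

$$2\dot S=\operatorname{av}\langle r_{E-1-e},\dot Wr_e\rangle .$$

By Cauchy–Schwarz, $|\dot S|\le\frac\epsilon2\operatorname{av}\|W^{1/2}r_e\|^2\le\epsilon S$. ∎

**Supplementary Lemma 2 (Drift).** *Suppose $u_{e+1}=u_e-\eta g_e$, where $g_e=\sum_bA_b^*j_{b,e}$, and suppose $\sigma_{b,e}-A_bu_e$ is independent of $e$. Then*

$$\max_{n\le E}\|u_n-u_0\|^2\le4h\Big(4\sum_b|j_b||\sigma_b|+\eta|g|^2\Big).$$

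*In particular,*

$$L\|\theta_{k,e}-\theta_\infty\|^2\le36\,\tau U_k/\bar x_k.\tag{S3}$$

*Proof.* For $i<E$, telescoping gives

$$\|u_n-u_i\|^2\le\sum_{e<E}\Big(2\eta\sum_b\|j_{b,e}\|\|\sigma_{b,e}-\sigma_{b,i}\|+\eta^2\|g_e\|^2\Big).$$

Average over $i$ and use $\|u_n-u_0\|^2\le2\|u_n-u_i\|^2+2\|u_0-u_i\|^2$.

For (S3), take $\sigma_{b,e}=A_b\theta_{k,e}-y_b$ and $j_b=q_{kb}\sigma_b$. Then $\sum_b|j_b||\sigma_b|=2U_k/\bar x_k$ and $\eta|g|^2\le U_k/\bar x_k$. ∎

## Supplementary Note 2. Comparing allocations with equal client sizes

When a change of allocation preserves client sizes, its effect is controlled by the changed cells alone.

**Supplementary Lemma 3 (Two-table comparison).** *Let tables $x,x'$ have the same row sums and agree outside a set $\mathcal C$ of cells. Put*

$$Q=\sum_{\mathcal C}(x+x')\sqrt{ff'},\qquad \Delta_{k,e}=\theta_{k,e}-\theta'_{k,e},\qquad\Delta_0=\theta_\infty-\theta_\infty'.$$

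*Then*

$$\sum_{\mathcal C}(xf+x'f')\le2Q,\qquad L\|\Delta_{k,e}-\Delta_0\|^2\le\frac{CQ}{s\bar x_k}.\tag{S4}$$

*Proof.* Fix a client and step, and write $\rho=A_b\theta_{k,e}-y_b$, suppressing indices. The gradient difference is $g=\sum_bA_b^*(q\rho-q'\rho')$. Since $\eta L\le1/2$,

$$\eta\|g\|^2\le\sum_b\frac{\|q\rho-q'\rho'\|^2}{q+q'}.$$

Each summand equals $q\|\rho-\rho'\|^2/2$ outside $\mathcal C$, and is at most $q\|\rho\|^2+q'\|\rho'\|^2$ inside it. Expanding one step gives

$$\frac{\|\Delta_{k,e}\|^2-\|\Delta_{k,e+1}\|^2}{\eta}\ge\sum_{b:(k,b)\notin\mathcal C}q\|\rho-\rho'\|^2+\sum_{b:(k,b)\in\mathcal C}\big[q\|\rho\|^2+q'\|\rho'\|^2-2(q+q')\langle\rho,\rho'\rangle\big].$$

Sum over $e$, and over $k$ with weights $p_k$. The left side becomes nonpositive by Jensen's inequality, because $\sum_kp_k\Delta_{k,E}=\Delta_0$. Since $p_kq_{kb}=x_{kb}/(KB)$, we obtain

$$\tfrac12\sum_{\notin\mathcal C}x|\rho-\rho'|^2+\sum_{\mathcal C}(xf+x'f')\le2Q.$$

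Now apply Lemma 2 with $j=q\rho-q'\rho'$ and $\sigma=\rho-\rho'$. The last display bounds its bracket by $CQ/(B\bar x_k)$, and $\tau/B\le1/s$. ∎

## Supplementary Note 3. Typical allocations and client energy

Let $\Gamma_\alpha$ be the Gamma(α) distribution function, and put $g_{kb}=\Gamma_\alpha(G_{kb})^{1/\alpha}$. These variables are independent and satisfy $g_{kb}\asymp\min\{G_{kb},1\}$ and $\mathbb P(g_{kb}\le t)=t^\alpha$ for $t\le1$. Define $\bar N=\mathbb EN_{g_1}$.

Fix $w_0\le1/4$, depending only on α, such that $\mathbb P(x_{kb}<2w_0)\le1/8$.

**Supplementary Lemma 4 (Typical tables).** *There are a constant $C_0$ and an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le1/(1+\tau)$, on which the following hold.*

(a) *Every entry lies in $[\exp(-C_0\ell),C_0\ell]$.*

(b) *For each dyadic $t\le1$, every column has at most $C(Kt^\alpha+\ell)$ entries not exceeding $t$.*

(c) *If $B\ge C_0\ell$, any two clients both have entries at least $2w_0$ in at least $B/2$ bins.*

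(d) *If $K\ge2C_0\ell$, all $\bar G_b$ lie in $[\alpha/2,2\alpha]$, and $\sum_{i\ne k}N_{g_i}(\theta)\ge cK\bar N(\theta)$ for all $k$ and θ.*

*Proof.* For the quadratic inequality in (d), let $g'$ be an independent row and define

$$\hat N_i=\mathbb E_{g'}N_{g_i\wedge g'},$$

where $\wedge$ is the coordinatewise minimum. Monotonicity gives $\hat N_i\le N_{g_i}$ and $\hat N_i\le\bar N$.

Since $(1-t^\alpha)^2\ge1-2t^\alpha$, the row $g_i\wedge g'$ stochastically dominates $2^{-1/\alpha}g_i$. Homogeneity then gives $\mathbb E\hat N_i\ge2^{-1/\alpha}\bar N$.

Represent these quadratics by positive semidefinite matrices of order at most $d+1$, and normalize by $\bar N$ on its range. For each $k$, the matrix Chernoff bound gives failure probability at most $(d+1)\exp(-cK)$.

Statement (a) follows from the tails in Methods, and (c) from Hoeffding's inequality. Gamma tail bounds control $\bar G_b$. Statement (b) is trivial when $K<2C_0\ell$. Otherwise, on (d), $x_{kb}\le t$ implies $G_{kb}\le2\alpha t$, and a binomial tail bound applies at each of the $O(\ell)$ relevant scales. A union bound completes the proof for large $C_0$. ∎

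On $\mathcal G$ we have $W_{kb}\le C\ell$. Indeed, $W_{kb}\le B$ always, and (c) gives $\bar x_k\ge w_0$ when $B\ge C_0\ell$.

**Supplementary Lemma 5 (A light cell does not attract client energy).** *For $t\le1$,*

$$\mathbb E[U_k;\ x_{kb}\le t,\ \mathcal G]\lesssim t^\alpha.$$

*Proof.* If $K<2C_0\ell$, use $U_k\le K$. Otherwise, remove client $k$ and set $R^0_{iv}=R_{iv}/(1-R_{kv})$ for $i\ne k$ and every bin $v$. This allocation and its FedAvg limit $\theta^0$ are independent of $g_k$.

Let $\Psi^0$ be its total surrogate, so that $\min\Psi^0=\Psi^0(\theta^0)\le1$. Put $\Psi=\sum_{i\ne k}p_iS_i$.

On $\mathcal G$, every $R_{kv}$ is at most $\epsilon=C_0\ell/K\le1/2$. The weights and histograms of the remaining clients therefore change by factors $1+O(\epsilon)$. Lemma 1 gives $\exp(-C\epsilon)\Psi^0\le\Psi\le\exp(C\epsilon)\Psi^0$. Minimality of $\theta_\infty$ now yields

$$p_kS_k(\theta_\infty)\le p_kS_k(\theta^0)+\Psi(\theta^0)-\Psi(\theta_\infty)\le p_kS_k(\theta^0)+C\epsilon.$$

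Also, $cg_{iv}\le x_{iv}\le C\ell g_{iv}$ for all cells on $\mathcal G$. Hence

$$U_k\le C\ell\big(N_{g_k}(\theta^0)+1\big),\qquad \bar N(\theta^0)\le\frac CK\sum_{i\ne k}N_{g_i}(\theta^0)\le C\Psi(\theta^0)\le C_1.$$

Replace $\mathcal G\cap\{x_{kb}\le t\}$ by the larger event $\{\bar N(\theta^0)\le C_1,\ g_{kb}\le Ct\}$, and condition on the other Gamma rows. Since $N_{g_k}$ is nondecreasing in $g_{kb}$,

$$\mathbb E_{g_k}[N_{g_k}(\theta^0);\ g_{kb}\le Ct]\le(Ct)^\alpha\bar N(\theta^0).$$

This proves the claim. ∎

## Supplementary Note 4. Loss in a light cell

For $t\le1$, define

$$\nu(t)=\frac1{KB}\sum_{k,b}\mathbb E[\bar x_kf_{kb};\ t/2<x_{kb}\le t,\ \mathcal G].$$

We bound ν using the margin-preserving $2\times2$ moves of contingency-table sampling [16].

**Supplementary Lemma 6 (Cell bound).** *With $\bar t=\max\{t,s\}$ and $\beta=\min\{\alpha,1\}$,*

$$\nu(t)\lesssim t^\alpha\,\bar t^{-1}\min\{B,\bar t^{-\beta}\}.$$

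*Proof. Step 1: the factor $B$.* On $\mathcal G$, equations (S1) and (S3) give

$$F_b(\theta_\infty)\le\sum_iR_{ib}\big(2f_{ib}+36\tau U_i/\bar x_i\big)\le2B+36\tau\max_iW_{ib}\lesssim B/s.$$

Using (S3) again, $\bar x_kf_{kb}\lesssim(1+U_k)B/s$. By definition, we also have $f_{kb}\le BU_k/x_{kb}$. Lemma 5 therefore gives $\nu(t)\lesssim t^\alpha B/\bar t$.

This settles the case $B<C_0\ell$. If $t>w_0/2$, the claim follows from (S1). Assume from now on that $B\ge C_0\ell$ and $t\le w_0/2$.

*Step 2: filling the cell.* Fix $w\in[2t,w_0]$ and $\delta\in[w/2,w]$. Work on $\mathcal G$ with $t/2<x_{kb}\le t$. Call $(i,v)$ admissible if $x_{ib},x_{kv},x_{iv}\ge2w_0$. Such a pair has $i\ne k$ and $v\ne b$.

By (a), at least $K/(2C_0\ell)$ entries of column $b$ are at least $1/2$. By (c), there are therefore at least $cKB/\ell$ admissible pairs.

Form $x'$ by adding δ at $(k,b)$ and $(i,v)$, and subtracting δ at $(i,b)$ and $(k,v)$. This preserves all row and column sums. Let $\Sigma'$ be the sum of $x'f'$ over these four cells.

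The three cells other than $(k,b)$ change by at most a factor of two. By (S4), their contribution to $Q$ is at most $C\sqrt{Q\Sigma'}$. Cell $(k,b)$ contributes at most $3\sqrt{\delta f_{kb}\Sigma'}$. Thus

$$Q\le C\big(\sqrt{\delta f_{kb}\Sigma'}+\Sigma'\big).\tag{S5}$$

Equation (S4) gives $x_{kb}f_{kb}\le2Q$. A second bound comes from the residual identity

$$\rho_{kb}=\rho'_{kb}+\rho_{ib}-\rho'_{ib}+A_b(\Delta_{k,e}-\Delta_{i,e}).$$

Since $x'_{kb},x_{ib},x'_{ib}\ge\delta$ and $\bar x_k,\bar x_i\ge w_0$, equation (S4) gives $f_{kb}\le CQ(1/\delta+1/s)$.

Put $\mu=\max\{t,\min\{s,w\}\}\le w$. The two bounds show that $\mu f_{kb}\le CQ$. Substitution in (S5) gives

$$f_{kb}\le Cw\,\Sigma'/\mu^2.\tag{S6}$$

*Step 3: changing variables.* Draw δ uniformly from $[w/2,w]$. The table has density proportional to $\prod x_{kb}^{\alpha-1}$, and $x\mapsto x'$ is a translation. For an admissible move, the density at $x$ is at most $C(t/w)^{\alpha-1}$ times that at $x'$.

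For fixed $x'$, the condition $t/2<x'_{kb}-\delta\le t$ has probability at most $t/w$. Hence, for fixed $k,b,i,v$,

$$\mathbb E[\Sigma';\ t/2<x_{kb}\le t,\ (i,v)\text{ admissible}]\le C(t/w)^\alpha\,\mathbb E\Sigma,$$

where Σ is the same four-cell sum for an unmodified random table. By (S1), the average of Σ over $k,b,i,v$ is at most 4.

Averaging (S6) over admissible pairs therefore gives $\nu(t)\lesssim t^\alpha w^{1-\alpha}/\mu^2$. Choose $w=\min\{2\bar t,w_0\}$ if $\alpha\le1$, and $w=w_0$ otherwise. In both cases $\mu\asymp\bar t$, and $\nu(t)\lesssim t^\alpha\bar t^{-1-\beta}$. ∎

## Supplementary Note 5. Upper bound for the server model

**Supplementary Theorem 1 (Upper bound).** *In the model of Section 2.1, for every $\alpha>0$, $K,B\ge2$, $E\ge1$ and $\eta\le1/(2L)$, we have $\mathcal P\lesssim\Phi$.*

*Proof.* By (S1), the event $\mathcal G^c$ contributes at most one. Put

$$\mathcal F=\operatorname{av}F\Big(\sum_kp_k\theta_{k,e}\Big)\le\frac1B\sum_b\Big(\sum_kp_k\sqrt{f_{kb}}\Big)^2,$$

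where the inequality is Minkowski's.

On $\mathcal G$, split each column into the class $x_{kb}>1$ and $O(\ell)$ dyadic classes. For the class $I$ at scale $t$, Cauchy–Schwarz and Lemma 4 give

$$\Big(\sum_{k\in I}p_k\sqrt{f_{kb}}\Big)^2\lesssim\Big(t^\alpha+\frac1K\Big)\frac1K\sum_{k\in I}\bar x_kf_{kb}.$$

The class $x_{kb}>1$ is controlled by (S1). By Lemma 6,

$$\mathbb E[\mathcal F;\mathcal G]\lesssim1+\max_{t\le1}\,(t^\alpha+1/K)\,\nu(t)\lesssim\Phi,$$

because the bound is increasing in $t$ below $s$.

It remains to show that $F(\theta_\infty)\lesssim\mathcal F$ on $\mathcal G$. Let $r_0=r(\theta_\infty)$. For real $\xi\ge0$, define

$$\bar r(\xi)=\sum_kp_kW_k^{-1/2}T_k^\xi W_k^{1/2}r_0,\qquad \varphi(\xi)=\frac{\langle r_0,\bar r(\xi)\rangle}{\|r_0\|^2}.$$

Then $\bar r(E)=\bar r(0)=r_0$, and $\mathcal F=\frac1{2E}\sum_{e=1}^E\|\bar r(e)\|^2$.

For $0<\lambda\le1$, we have $|\partial_\xi^J\lambda^\xi|\le J!/\xi^J$. Let $P$ be the Taylor polynomial of φ at $E$, of degree $J-1$. By (a), its error on $[3E/4,E]$ is at most $3^{-J}\exp(C\ell)$. Choose $J=O(\ell)$ so that this is at most $1/4$.

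Since $P(E)=1$, Markov's polynomial inequality gives a subinterval of length $E/(16J^2)$ on which $|P|\ge1/2$. There, $|\varphi|\ge1/4$. If $E\ge32J^2$, this interval contains at least $E/(32J^2)$ integers. Otherwise $e=E$ alone supplies that many. In both cases,

$$\mathcal F\ge F(\theta_\infty)/(512J^2).\qquad∎$$

## Supplementary Note 6. A matching family of problems

Rescale so that $L=2$. For $n\le B$ and $a>0$ with $a^2n\le1$, consider $\theta\in\mathbb R^n$ and

$$F_b(\theta)=\tfrac12\theta_b^2+\tfrac12(1-a\mathbf 1^\top\theta)^2,\tag{S7}$$

with the first term omitted for $b>n$. Here $0<F_*\le1/2$, so $F(\theta)/F_*\ge\|\theta\|^2/B$.

**Supplementary Theorem 2 (Lower bound).** *In the setting of Theorem 1, let $d\ge B$. Then $\mathcal P\ge c\Phi$ for $\alpha\ne1$, and $\mathcal P\ge c\Phi/\ell$ for $\alpha=1$.*

*Proof.* If $\tau<B$, then $\Phi\le2$ and $\mathcal P\ge1$. Otherwise fix $t\in[B/\tau,1]$. Use (S7) with $a^2=t/B$ and $n=\lfloor\min\{B,t^{-\beta}\}\rfloor$. For $\alpha=1$, replace $t^{-\beta}$ by $1/(t(1+\log(1/t)))$.

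Let $u_{k,e}$ be the local iterates started at zero. The Hessian is $H_k=\operatorname{diag}(q_{k1},\dots,q_{kn})+a^2\mathbf 1\mathbf 1^\top$, and

$$u_{k,e}=(I-(I-\eta H_k)^e)H_k^{-1}a\mathbf 1.$$

Consequently,

$$1-a\mathbf 1^\top u_{k,e}\ge1-a^2\mathbf 1^\top H_k^{-1}\mathbf 1=\Big(1+a^2\sum_{v\le n}q_{kv}^{-1}\Big)^{-1}=:\omega_k.$$

Each step multiplies coordinate $b$ by $1-\eta q_{kb}$ and adds at least $\eta a\omega_k$. By (S2),

$$(u_{k,E})_b\ge\frac{a\omega_k}{q_{kb}+1/h}>0.\tag{S8}$$

The linear part of the round map lies between $0$ and $I$. Therefore $\|\theta_\infty\|\ge\|\sum_kp_ku_{k,E}\|$.

For $b\le n$, let $\mathcal A_{kb}$ be the event

$$\frac t2\le x_{kb}\le t,\qquad \frac1D\le\frac1B\sum_{v\ne b}x_{kv}\le D,\qquad t\sum_{v\le n,\,v\ne b}x_{kv}^{-1}\le D.$$

The last two conditions are independent of the first. We check that they hold with probability at least $1/2$ for a large constant $D$.

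The mean exceeds $D$ with probability at most $1/D$. If it is below $1/D$, at least half of its entries are below $4/D$, which has probability at most $CD^{-\alpha}$. For any $\epsilon\in(0,1)$, the last condition fails with probability at most

$$n\,\mathbb P(x_{11}<\epsilon t)+\frac{nt}{D}\,\mathbb E[x_{11}^{-1};x_{11}\ge\epsilon t]\le C\epsilon^\alpha+\frac{C_\epsilon}D,$$

by the choice of $n$. Choosing ε and then $D$ gives $\mathbb P(\mathcal A_{kb})\ge ct^\alpha$.

On $\mathcal A_{kb}$, we have $p_k\ge c/K$, $\omega_k\ge c$ and $q_{kb}+1/h\le Ct/B$. Equation (S8) gives $(u_{k,E})_b\ge c\sqrt{B/t}$.

Let $Z_b$ count the clients for which $\mathcal A_{kb}$ holds. Since $\mathbb EZ_b^2\ge\max\{(\mathbb EZ_b)^2,\mathbb EZ_b\}$,

$$\frac{\mathbb EF(\theta_\infty)}{F_*}\ge\frac c{tK^2}\sum_{b\le n}\mathbb EZ_b^2\ge c\,n\,t^{\alpha-1}\Big(t^\alpha+\frac1K\Big).$$

Maximizing over $t$ proves the theorem. ∎

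These examples can be realized with solution bins. Add one parameter $\theta_0$ and a third residual $(b/B)(\theta_0-1)$. This coordinate decouples and is fitted exactly. Read the distinct targets $(0,1,b/B)$ as coefficients of three orthonormal Laplace eigenfunctions. They are Poisson solutions for distinct forcings, and clustering them into $B$ groups recovers the bins.

## Supplementary Note 7. Exact constants

Define $m_b=\sum_kp_k/W_{kb}$. This is the ratio of the arithmetic to the harmonic mean of the client weights on bin $b$.

**Supplementary Proposition 1 (Bound for a realized table).** *For every table and every $m\ge1$, with $F_*=1$,*

$$F(\bar\theta)\le\frac{(1+m)^2}{4m}+\sum_b(m_b-m)_+V_b,\qquad F(\theta_\infty)\le\max_bm_b.\tag{S9}$$

*Proof.* Put $\tilde r_k=\operatorname{av}r(\theta_{k,e})$, $\bar r=r(\bar\theta)$ and $j=\sum_kp_kW_k\tilde r_k$. The fixed-point equation is $X^*j=0$. Thus $\gamma=\langle r(\theta),j\rangle$ does not depend on θ, and evaluation at the pooled minimizer gives $\gamma\le\sqrt2\|j\|$.

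Let $\mathcal E_b=\sum_kp_kW_{kb}\|\tilde r_{kb}\|^2\le2V_b$. Since $(\operatorname{av}T_k^e)^2\preceq\operatorname{av}T_k^e$, we have $\sum_b\mathcal E_b\le\gamma$.

In each block,

$$\bar r_b-j_b=\sum_kp_k(1-W_{kb})(\tilde r_{kb}-j_b).$$

Weighted Cauchy–Schwarz gives $\|\bar r_b-j_b\|^2\le(m_b-1)(\mathcal E_b-\|j_b\|^2)$. Summing and expanding,

$$\|\bar r\|^2\le(m+1)\gamma-m\|j\|^2+2\sum_b(m_b-m)_+V_b .$$

Insert $\gamma\le\sqrt2\|j\|$ and maximize over $\|j\|$ to obtain the first bound.

For the second, Cauchy–Schwarz gives $F(\theta_\infty)\le(\max_bm_b)\sum_kp_kF^{(k)}(\theta_{k,E})$. Finally, $F^{(k)}(\theta_{k,E})\le S_k(\theta_\infty)$, so (S1) applies. ∎

**Supplementary Theorem 3 (Exact penalty).** *In the model of Section 2.1, the following hold.*

(i) *For $\alpha>1$, equation (4) holds. The analogous supremum for $\theta_\infty$ lies between its right side and $\alpha/(\alpha-1)$. For $\alpha\le1$, both suprema are infinite.*

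(ii) *For $\alpha>2$ and all $K,B,E,d$,*

$$\frac{\mathbb EF(\bar\theta)}{F_*}\le1+\frac1{4\alpha(\alpha-1)}+CK^{1/\alpha-1/2}.$$

(iii) *For $\alpha\le2$ and each fixed $K\ge2$, both expected ratios are unbounded over $B$, $E$ and problems.*

*Proof of (i).* For $\alpha>1$, put $m=\alpha/(\alpha-1)$. Then $(1+m)^2/(4m)$ is the right side of (4).

Fix $B$, $E$ and the problem. A Gamma row's sum is independent of its proportions. The strong law therefore shows that $\sum_kp_k\delta_{q_k}$ converges to $\mathrm{Dirichlet}(\alpha\mathbf 1_B)$ as $K\to\infty$. Both models converge, because they depend continuously on finitely many moments of this measure.

For $\alpha>1$, the strong law also gives $m_b\to(\alpha-1/B)/(\alpha-1)<m$. Both risk ratios are at most $C(1+\tau)$, by (S1) and (S3). Dominated convergence and (S9) prove the upper bounds.

For the lower bounds, use (S7) with $n=B$ and $a^2=1/(\sigma B^2)$, where $\sigma\ge1$. The client minimizer has coordinates

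$$(\theta_q^*)_b=\frac{a/q_b}{1+a^2\sum_vq_v^{-1}}\in[0,1/a].\tag{S10}$$

Let $K\to\infty$ and then $E\to\infty$. By bounded convergence, both models tend to $\mathbb E\theta_q^*$, which is a multiple of $\mathbf 1$.

On multiples of $\mathbf 1$, write $\zeta=a\mathbf 1^\top\theta$. Then

$$\frac F{F_*}=\frac{1+\sigma}{\sigma}\big(\sigma\zeta^2+(1-\zeta)^2\big).$$

At $\mathbb E\theta_q^*$, we have $\zeta=\mathbb E[Y/(\sigma+Y)]$, where $Y=B^{-2}\sum_bq_b^{-1}$.

Now let $B\to\infty$. If $\alpha>1$, then $Y\to m$. Choosing $\sigma=m$ gives $\zeta\to1/2$ and the ratio $(1+m)^2/(4m)$. If $\alpha\le1$, then $Y\to\infty$, and the ratio tends to $1+\sigma$ with σ arbitrary.

*Proof of (ii).* Draw $B$ independent columns and assign them to bins by a uniform permutation. Condition on the columns. This fixes the client sizes and the value $m_u$ of each column $u$.

Let $\varepsilon_u$ be the conditional mean of $V_b$ for the bin receiving column $u$. Then $\sum_u\varepsilon_u\le1$. Define

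$$\Lambda_{uv}=\max_k\frac{(x_{ku}+x_{kv})^2}{x_{ku}x_{kv}}.$$

Swapping columns $u$ and $v$ preserves the conditional law. Equation (S4) and Cauchy–Schwarz give

$$2(\varepsilon_u+\varepsilon_v)\le4\sqrt{\Lambda_{uv}\varepsilon_u\varepsilon_v}.$$

Hence $\varepsilon_u/\Lambda_{uv}\le4\varepsilon_v$. Summing over $v$ and comparing harmonic and arithmetic means gives $\varepsilon_u\le4B^{-2}\sum_v\Lambda_{uv}$. The expected remainder in (S9) is therefore at most

$$4\max_{u,v}\|(m_u-m)_+\|_{L^2}\|\Lambda_{uv}\|_{L^2}.$$

A union bound gives $\mathbb P(\Lambda_{uv}>y)\le CKy^{-\alpha}$. Since $\alpha>2$, the second norm is at most $CK^{1/\alpha}$.

For the first norm, write $m_u=B^{-2}\sum_{v,w}Y_{vw}$, where $Y_{vw}=K^{-1}\sum_kx_{kv}x_{kw}/x_{ku}$. Then

$$Z_{vw}:=\frac1K\sum_k\frac{G_{kv}G_{kw}}{G_{ku}}=Y_{vw}\,\frac{\bar G_v\bar G_w}{\bar G_u}.$$

The last factor is independent of $Y_{vw}$ and has mean at least α. Thus

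$$\mathbb EY_{vw}\le\frac{\mathbb EZ_{vw}}\alpha,\qquad \operatorname{Var}Y_{vw}\le\frac{\operatorname{Var}Z_{vw}}{\alpha^2}\le\frac CK.$$

Summation gives $\mathbb Em_u\le(\alpha-1/B)/(\alpha-1)<m$ and $\operatorname{Var}m_u\le C/K$. The first norm is at most $CK^{-1/2}$, which proves (ii).

*Proof of (iii).* Use (S10) with $\sigma=1$, and let $E\to\infty$ at fixed $K$. Both models tend to $\sum_kp_k\theta^*_{q_k}$. All coordinates are nonnegative, so the limiting risk ratio is at least

$$p_1^2\,\frac{B^{-1}\sum_bW_{1b}^{-2}}{\big(1+B^{-1}\sum_bW_{1b}^{-1}\big)^2}.$$

As $B\to\infty$, we have $\bar x_1\to1$. The numerator diverges almost surely because $\mathbb Ex_{11}^{-2}=\infty$.

For any $M$, Cauchy–Schwarz bounds $B^{-1}\sum_bW_{1b}^{-1}$ by $M+(\phi_MB^{-1}\sum_bW_{1b}^{-2})^{1/2}$, where $\phi_M$ is the fraction of the $W_{1b}^{-1}$ exceeding $M$. Its limit is arbitrarily small for large $M$. The ratio therefore diverges almost surely, and Fatou's lemma completes the proof. ∎
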